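# Optimal Regret Exponents for Decentralized Online Upper-Linearizable Optimization with Radial Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Pedramfar and Aggarwal (2025) use upper-linearizability to obtain decentralized $\alpha$-regret of order $T^{1/2}$, $T^{2/3}$, $T^{3/4}$ and $T^{4/5}$ under gradient, semi-bandit, value and bandit feedback. We determine how far these exponents can be lowered from the linearization alone. We study the class of all bounded smooth functions satisfying a given *radial* linearization, which averages gradients along a segment from an anchor to the action. We assume that $\alpha<1$, that the linearization holds for nonnegative linear functions, that oracles are noisy and bounded, and that the adversary is oblivious.

For every such linearization and all four feedback models, we find the minimax regret up to factors polynomial in the dimension and in $\log T$. The lower bounds hold in dimension $O(\log T)$ with unlimited communication. All four exponents are optimal when the query law has an atom at the anchor. For the laws used by Lu et al., the optimal value exponent is $1/2$, and the optimal bandit exponent is $1/2$ or $2/3$. The matching algorithm applies to their up-concave classes but takes time exponential in the dimension. The hard functions are upper-linearizable but not up-concave.

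## 1 Introduction

Agents in a network often learn about a shared objective only through the consequences of their own decisions. A store that adjusts its advertising budget observes a noisy revenue figure. It does not observe a gradient, and it can test another budget only by paying for the test. The aggregate revenue typically has diminishing returns without being concave, so performance is measured against a fraction $\alpha$ of the optimum.

Upper-linearizability (Pedramfar & Aggarwal, 2024) handles such objectives through one inequality. It bounds the approximation gap by a linear function whose slope is an average of gradients. Lu et al. (2025) brought this approach to networks. With full gradient information, their method has regret $O(T^{1-\theta/2})$ using $O(T^\theta)$ communication rounds. Two reductions, smoothing and occasional exploration, then handle weaker feedback. Each reduction raises the regret exponent.

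It is not clear which of these losses are necessary. The same exponents appear in the recent work of Pedramfar & Aggarwal (2026, Table 2), whose hardness results concern the coefficient $\alpha$ and leave the rates open.

This paper answers the question for the class defined by the linearization. In the applications of Lu et al., the gradient is sampled a random fraction $Z$ of the way from an anchor to the action. We show that **the law of $Z$ determines the optimal exponent in every feedback model**.

**Table 1: Exponent of $T$ in the $\alpha$-regret**

| Law of $Z$ | Result | Gradient, full information | Semi-bandit | Value, full information | Bandit |
|---|---|---|---|---|---|
| $Z\equiv1$ | Lu et al. (2025) | $1/2$ | $1/2$ | $3/4$ | $3/4$ |
| | optimal | $1/2$ | $1/2$ | $\mathbf{1/2}$ | $\mathbf{1/2}$ |
| Density bounded above and below | Lu et al. (2025) | $1/2$ | $2/3$ | $3/4$ | $4/5$ |
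| | optimal | $1/2$ | $2/3$ | $\mathbf{1/2}$ | $\mathbf{2/3}$ |
| $\mathbb P(Z\le z)\asymp z^\kappa$, $0<\kappa<1$ | optimal | $1/2$ | $2/3$ | $(3-\kappa)/4$ | $4/(5+\kappa)$ |
| $\mathbb P(Z=0)>0$ | optimal | $1/2$ | $2/3$ | $3/4$ | $4/5$ |

*The rows of Lu et al. concern their up-concave classes, at the largest admissible $\theta$. The rows marked "optimal" are Corollary 1. They concern the whole class of Definition 1 with $\alpha<1$, and allow polynomial dependence on the dimension.*

Our contributions are as follows. All of them assume smooth rewards, bounded noisy oracles and an oblivious adversary.

1. **A Lower Bound for Every Query Law.** Theorem 1 gives an explicit lower bound for $\alpha<1$, valid against randomized agents with unlimited communication and computation. In particular, a non-trivial query law forces regret $\Omega(T^{2/3})$ under semi-bandit feedback. The hard functions are not up-concave, so the theorem limits what follows from a linearization. It does not exclude gains from additional structure.

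2. **A Matching Algorithm.** Theorem 2 attains the lower bound up to a factor $d^{3/2}$ and logarithms, for a fixed number of agents. For trivial queries, it extends $\tilde O(\sqrt T)$ bandit regret from concave to upper-linearizable rewards. The algorithm is neither polynomial-time nor projection-free.

3. **Better Rates for Up-Concave Rewards.** At that computational cost, every zeroth-order bound $T^{1-\theta/4}$ of Lu et al. improves to $\tilde O(T^{1-\theta/2})$ on the ranges of $\theta$ in Corollary 2.

**Technical Novelty**

1. Approximate regret can be negative, so one lucky discovery could repay all exploration. Our instance therefore hides two independent objects. The first raises the optimum by a factor $1/\alpha$ and is essentially undiscoverable. The second is worth little, and can be learned only at points of low reward.

2. For the upper bound, we reweight a Gaussian sample so that the weighted mean of the comparators is the sample itself, up to a negligible error. Gradient terms then cancel on average without any concavity. An outlier-removal step keeps the weights nonnegative with high probability.

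Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the lower bound, and Section 5 presents the algorithm and its consequences. Complete proofs are in the appendices.

## 2 Related Works

**Upper-Linearizable Optimization:** Pedramfar & Aggarwal (2024) introduced the class and its feedback reductions, building on the boosted gradients of Zhang et al. (2022) and the one-point estimator of Flaxman et al. (2005). Decentralized algorithms were given by Lu et al. (2025, 2026) and Wan et al. (2026). The curvature-corrected linearization of Pedramfar & Aggarwal (2026) adds a multiple of $\nabla f(0)$, so laws with an atom at the anchor do arise. For smooth monotone DR-submodular rewards, Wan et al. (2023) obtain bandit regret $\tilde O(T^{3/4})$, and $\tilde O(T^{2/3})$ in the multilinear case.

**Bandit Convex Optimization:** Regret $\mathrm{poly}(d,\log T)\sqrt T$ is known for convex losses (Bubeck et al., 2017; Lattimore, 2020). See He & Zhang (2026) for recent algorithms. We claim nothing new for convex losses. We borrow the idea of running exponential weights on distribution-dependent surrogates from Bubeck et al. Our surrogate is related to the Gaussian quadratic surrogate of Lattimore & György (2023). Outlier removal is due to Blum et al. (1998) and Dunagan & Vempala (2004), and interleaving learners to absorb delay is due to Weinberger & Ordentlich (2002).

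**Lower Bounds:** Hiding a good solution from all typical queries is a standard technique (Nemhauser & Wolsey, 1978; Vondrák, 2013). Costly informative actions produce $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al., 2006). Our construction uses both ideas. Rajaraman & Han (2026) prove a convex bandit lower bound of order $\sqrt d\,T^{3/4}$ for $d^2\lesssim T\lesssim d^{10/3}$. Its dimension is polynomial in $T$, so it does not exclude a smaller exponent with a larger power of $d$. Aggarwal (2026) settles a different tradeoff, between ordinary regret and linear optimization calls.

## 3 Preliminaries

### 3.1 Notations and Definitions

There are $N$ agents on a connected undirected graph. In a communication round, each agent sends arbitrary messages to its neighbors. At most one such round follows each time step. Norms are Euclidean, and $\Pi$ denotes projection onto the feasible set $\mathcal K$.

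**Assumption 1.** The set $\mathcal K\subseteq\mathbb R^d$ is compact and convex, contains the origin, and lies in the unit ball. It contains a ball of radius $r>0$ centered at a point $x_c$.

### 3.2 Upper-Linearizable Functions

**Definition 1.** A *radial linearization* consists of numbers $0<\alpha\le\beta\le\lambda\le1$ and a probability law $\nu$ on $[0,1]$. Its class $\mathcal F$ consists of all $f:\mathcal K\to[0,1]$ with $\|\nabla f\|\le1$ and $1$-Lipschitz gradient such that

$$
\alpha f(y)-f(\lambda x)\le\beta\,\big\langle \mathbb E_{Z\sim\nu}\nabla f(Z\lambda x),\,y-x\big\rangle\qquad\text{for all }x,y\in\mathcal K. \tag{1}
$$

The law is *trivial* if $Z\equiv1$.

For linear $f$, inequality (1) reads $(\beta-\alpha)f(y)+(\lambda-\beta)f(x)\ge0$. The ordering of the parameters thus says that (1) holds for linear functions that are nonnegative on $\mathcal K$.

The three applications in Lu et al. (2025) have this form, by Lemmas 1–3 of Pedramfar & Aggarwal (2024). Each concerns nonnegative functions on $[0,1]^d$.

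| Case | $\alpha$ | $\beta$ | $\lambda$ | $\nu$ |
|---|---|---|---|---|
| (i) Monotone $\gamma$-weakly up-concave, curvature $c$, general set | $\frac{\gamma^2}{1+c\gamma^2}$ | $\frac{\gamma}{1+c\gamma^2}$ | $1$ | trivial |
| (ii) Monotone $\gamma$-weakly up-concave, origin feasible | $1-e^{-\gamma}$ | $\frac{1-e^{-\gamma}}{\gamma}$ | $1$ | density $\propto e^{\gamma z}$ |
| (iii) Non-monotone up-concave, anchor $\underline x\in\mathcal K$ | $\frac{1-\lVert\underline x\rVert_\infty}{4}$ | $\frac38$ | $\frac12$ | density $\propto(1-z/2)^{-3}$ |

To reach our normalization, translate the anchor to the origin, restrict to the span of $\mathcal K$, and rescale $x$ and $f$. These operations preserve the linearization. In Case (i), any feasible point can serve as the anchor.

### 3.3 Problem Formulation

In round $t$, agent $i$ plays $x_t^i\in\mathcal K$ and queries an oracle for its reward $f_{t,i}\in\mathcal F$ at one point of $\mathcal K$. The oracle returns a noisy gradient or a noisy value. Under *full information*, the query point is arbitrary. Under *semi-bandit* (gradient) and *bandit* (value) feedback, it must be $x_t^i$. With $\bar f_t=\frac1N\sum_jf_{t,j}$, the regret of agent $i$ is

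$$
\mathcal R^i_\alpha=\alpha\max_{u\in\mathcal K}\sum_{t=1}^T\bar f_t(u)-\sum_{t=1}^T\bar f_t(x_t^i).
$$

**Assumption 2.** Rewards and oracles are fixed before play. Each response is unbiased, has norm at most $1$, and uses fresh independent noise.

Our bounds use the accuracy attainable from $n\ge1$ queries:

$$
\omega(n)=\begin{cases}n^{-1/2}&\text{for gradients},\\[2pt] n^{-1/2}\,\mathbb E\big[1/\max\{Z,n^{-1/4}\}\big]&\text{for values}.\end{cases}
$$

This function is continuous and nonincreasing, and $n^{-1/2}\le\omega(n)\le n^{-1/4}$.

We call exploration *free* if feedback is full-information or $\nu$ is trivial, and then set $n_T=T$. Otherwise, $n_T$ is the unique solution of $n=T\omega(n)$. In both cases, $T^{2/3}\le n_T\le T$. The minimax rate will be $T\omega(n_T)$.

## 4 Main Result: A Lower Bound for Upper-Linearizable Optimization

In this section $\alpha<1$. Constants may depend on $N$ and on the linearization, but not on $T$.

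### 4.1 Construction

Let $\tau=\alpha/8$, $q=\lceil2/\tau\rceil$, $k=\lceil8\tau^{-2}\ln(2NT)\rceil$ and $d=kq^2$. The feasible set is a product of simplices:

$$
\mathcal K=\Big\{x\in\mathbb R_+^{k\times q\times q}:\ \sum_{j,l}x_{ijl}\le k^{-1/2}\text{ for each }i\Big\}.
$$

It lies in the unit ball and has inradius $k^{-1/2}/(q^2+q)\ge1/d$. For hidden strings $\xi,\xi'\in[q]^k$, define

$$
s(x)=\frac1{\sqrt k}\sum_{i,j,l}x_{ijl},\qquad a(x)=\frac1{\sqrt k}\sum_{i,l}x_{i\xi_il},\qquad b(x)=\frac1{\sqrt k}\sum_{i,j}x_{ij\xi'_i}.
$$

Then $0\le a,b\le s\le1$ on $\mathcal K$, and some $x^*\in\mathcal K$ has $a=b=s=1$.

Put $\bar\alpha=(1-\alpha)/4$ and

$$
\chi(t)=\int_0^t\min\Big\{1,\frac{(v-\tau)_+}\tau\Big\}dv,\qquad \Gamma(t)=1+m\chi(t),\qquad \Phi(t)=\frac{\bar\alpha}2(\lambda-t)_+^{2/\beta},
$$

where $m$ is chosen so that $\Gamma(1)=1/\alpha$. The convex function $\Gamma$ equals $1$ on $[0,\tau]$. Hence $\Gamma(a)$ and $\Gamma(b)$ reveal nothing at points with little hidden mass. The function $\Phi$ will penalize points near the origin.

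Suppose that $\nu$ is non-trivial; Appendix A.5 treats the trivial law. Fix $z_0\in(0,1)$ with $\nu_0:=\nu[0,z_0]>0$, and let $\vartheta=z_0^{-1/2}$. Fix a smooth nonincreasing $\psi_0$ that equals $1$ on $[0,1]$ and $0$ on $[\vartheta,\infty)$. For a scale $\zeta\in(0,z_0]$ and a strength $\varepsilon>0$, set

$$
\psi(t)=\psi_0\Big(\frac t{\lambda\zeta}\Big),\qquad \Delta=\frac{\beta\varepsilon\,\nu[0,\zeta]}4,\qquad L=\frac4{\bar\alpha}\Big(\frac{4\vartheta}{\nu_0}+1\Big).
$$

The hard function is

$$
f=\Gamma(a)+L\Delta\,\Gamma(b)-\Phi(s)+\varepsilon\,b\,\psi(s)-\Delta. \tag{2}
$$

The term $\varepsilon b\psi(s)$ carries information about $\xi'$. It vanishes outside the *signal region* $\{s<\lambda\vartheta\zeta\}$.

**Lemma 1.** Suppose that

$$
\frac{\nu[0,z]}z\le\frac{\nu[0,\zeta]}{\nu_0\,\zeta}\qquad\text{for all }z\ge\zeta. \tag{3}
$$

There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\min\{\varepsilon_0,\zeta\}$, the function (2) is nonnegative and monotone and satisfies (1). Its values and the Lipschitz constant of its gradient are $O(1)$, and each partial derivative is $O(d^{-1/2})$.

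### 4.2 Result and Analysis

**Theorem 1.** Fix $N\ge1$, a radial linearization with $\alpha<1$, and one of the four feedback models. There is $c>0$ such that the following holds for all sufficiently large $T$, on the polytope above, whose dimension is $O(\log T)$. For every randomized algorithm, there are a monotone function in $\mathcal F$ and an oracle satisfying Assumption 2 such that, when every $f_{t,i}$ equals this function,

$$
\max_i\ \mathbb E[\mathcal R_\alpha^i]\ \ge\ c\,\frac{T\omega(n_T)}{\ln T}.
$$

Communication is unrestricted. For gradient feedback, and for the trivial law, the factor $\ln T$ can be removed.

*Proof outline.* The full proof is in Appendix A. The string $\xi$ stays hidden with overwhelming probability. Until the agents find a point with $b>\tau$, they incur regret at least $(1-\alpha)\Delta$ per round. Afterwards they gain only $O(\Delta)$ per round.

With $\varepsilon\zeta\asymp n^{-1/2}$, finding such a point takes $\Omega(n)$ queries in the signal region. Smoothness requires $\varepsilon\le\zeta$, which allows scales down to $n^{-1/4}$ under value feedback. The best scale gives $\Delta\gtrsim\omega(n)/\ln T$. Under full information we take $n=T$. When queries must be played, each informative query costs a constant, and we take $n=T\omega(n)$. ∎

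## 5 A Matching Algorithm for Different Feedback

### 5.1 Algorithm

We describe value feedback here. Appendix B.5 gives the simpler gradient version. Parameters in this section are unrelated to those of Section 4.1. For $T\ge2$, let

$$
\varepsilon=r/T^3,\qquad \ell=\ln(1/\varepsilon)\ge2,\qquad D=6d\ell,\qquad \sigma=(2\ell D)^{-1/2}.
$$

Take a $1/T$-net of $\mathcal K$ with at most $(3T)^d$ points. Let $\mathcal U$ be its image under $x\mapsto(1-1/T)x+x_c/T$. Then $\ln|\mathcal U|\le d\ell$, and every feasible point is within $3/T$ of $\mathcal U$. Every point within $r/T$ of $\operatorname{conv}\mathcal U$ is feasible.

Let $p$ be a positive probability vector on $\mathcal U$. For nonempty $A\subseteq\mathcal U$, let $\mu$ and $\Sigma$ be the mean and covariance of $p_A=p(\cdot\mid A)$. Put $M=\Sigma+\varepsilon^2I$ and $z_u=M^{-1/2}(u-\mu)$. We call $A$ a *cell* if $\|z_u\|^2\le D$ for all $u\in A$.

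**Lemma 2.** Every nonempty subset of $\mathcal U$ contains a cell carrying at least half of its $p$-mass.

To sample from a cell, draw $v\sim\mathcal N(0,I)$ and set $X=\mu+\sigma M^{1/2}v$ and $Y=\Pi(X)$. For $u\in A$, define

$$
\begin{aligned}
w_u&=1+\sigma\langle v,z_u\rangle,\\
\pi_u&=w_u\big(\langle v,z_u\rangle/\sigma+d-\|v\|^2\big)-\|z_u\|^2+\sigma\langle v,z_u\rangle,\\
I_u&=\mathbf 1\{\sigma|\langle v,z_u\rangle|\le1,\ \|v\|^2\le D\}.
\end{aligned}
$$

When $I_u=1$, both $|w_u|$ and $|\pi_u|$ are at most $8\ell D$. The next lemma replaces smoothing, and it assumes no concavity.

**Lemma 3.** Let $\phi:\mathcal K\to[0,1]$ be continuous. Let $F:\mathcal K\to[0,W]$ be continuously differentiable with $\|\nabla F\|\le1$, where $1\le W\le\sqrt T/(\ell D)$. On a cell $A$, define $S(u)=\mathbb E[I_u(w_u\phi(Y)+\pi_uF(Y))]$. Then, with absolute constants, $|S(u)|=O(1)$ and

$$
S(u)\ge\min_{x\in\mathcal K}\big\{\phi(x)+\langle\nabla F(x),u-x\rangle\big\}-O(1/T), \tag{4}
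$$

$$
\sum_{u\in A}p_A(u)S(u)\le\mathbb E\,\phi(Y)+O(1/T). \tag{5}
$$

Let $n=n_T$, $\rho=n/T$, $Z'=\max\{Z,n^{-1/4}\}$ and $W=\mathbb E[1/Z']$. Let $\tilde\nu$ be the law of $Z'$ reweighted by $1/(WZ')$. Given a communication budget $1\le C\le T$, set

$$
B=N\lceil T/C\rceil,\qquad \Lambda=16W\ell D,\qquad \eta=\sqrt{\frac{d\ell}{T(B+\ell\Lambda^2/\rho)}},\qquad p_0=\frac{2\eta\Lambda^2}\rho+\frac1T.
$$

If $p_0\ge1$, our regret bound is vacuous and the agents may play the origin.

**Algorithm 1.** Split time into blocks of length $B$. In each block:

1. Set $p(u)\propto\exp(\eta\sum_t\hat S_t(u))$. The sum runs over earlier blocks of the same parity, and $\hat S_t=\frac1N\sum_i\hat S_{t,i}$.
2. While the unassigned points have mass above $p_0$, extract a cell from them by Lemma 2, using a common deterministic rule. Call the cells $A_1,\dots,A_J$ and the remainder $A_0$. Write $P_j=p(A_j)$.
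3. In each round $t$, each agent $i$ independently does the following.
   - Draw $j\ge1$ with probability $\bar P_j=P_j/(1-P_0)$, and sample $v$ and $Y$ from $A_j$.
   - With probability $\rho$, *probe* by tossing a fair coin. On heads, query $\lambda Y$ and set $\theta_u=w_u$. On tails, query $\tilde Z\lambda Y$ with $\tilde Z\sim\tilde\nu$, and set $\theta_u=(\beta/\lambda)W\pi_u$.
   - Play $\lambda Y$, except that a probing agent with bandit feedback plays its query point.
   - After a probe with response $o$, set $\hat S_{t,i}(u)=2oI_u\theta_u/(\rho\bar P_j)$ on $A_j$. In every round, set $\hat S_{t,i}=1$ on $A_0$. All other entries are zero.
4. Every $\lceil T/C\rceil$ rounds, forward all new samples and responses to all neighbors.

A block contains $N$ communication rounds. Its data therefore reach every agent by the end of the next block, and all agents compute the same $p$.

### 5.2 Result and Analysis

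**Theorem 2.** Under Assumptions 1 and 2, for every radial linearization and each of the four feedback models, Algorithm 1 or its gradient version uses at most $C$ communication rounds and guarantees, for every agent $i$,

$$
\mathbb E[\mathcal R_\alpha^i]=O\Big(T\sqrt{Nd\ell/C}+d^{3/2}\ell^3\,T\omega(n_T)\Big),\qquad \ell=\ln(T^3/r).
$$

The implied constant is absolute.

*Proof outline.* The full proof is in Appendix B. After $Z$ is replaced by $Z'$, the slope in (1) is the gradient of a potential $F$, and one query estimates the value of $F$. By (4), the score of $u$ is at least $\alpha\bar f_t(u)-O(\omega(n))$. By (5), the average score is essentially at most the expected reward of $\lambda Y$. Exponential weights bounds the difference between these two scores. ∎

Define the *optimal exponent* as the infimum of all $e$ for which some algorithm guarantees expected regret $\mathrm{poly}(d,1/r)\,T^e$ on every instance. Here $N$ and the linearization are fixed.

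**Corollary 1.** For every radial linearization with $\alpha<1$ whose law appears in Table 1, the optimal exponents are those listed there.

*Proof.* Theorems 1 and 2, with $C=T$, reduce the claim to computing $T\omega(n_T)$. For gradients, and for the trivial law, $\omega(n)=n^{-1/2}$. This gives $\sqrt T$ when exploration is free and $T^{2/3}$ otherwise. For values, Fubini's theorem gives

$$
\mathbb E\big[1/\max\{Z,\delta\}\big]=\int_\delta^\infty\frac{\nu[0,z]}{z^2}\,dz. \tag{6}
$$

If $\nu[0,z]\asymp z^\kappa$ with $0\le\kappa\le1$, then $\omega(n)\asymp n^{-(1+\kappa)/4}$, with an extra logarithm at $\kappa=1$. Up to logarithms, $T\omega(T)$ is $T^{(3-\kappa)/4}$, and the solution of $n=T\omega(n)$ is $T^{4/(5+\kappa)}$. An atom at zero is the case $\kappa=0$. A density bounded above and below is the case $\kappa=1$. ∎

### 5.3 Application to Up-Concave (DR-Submodular) Optimization

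**Corollary 2.** Consider Cases (i)–(iii), with smooth rewards normalized as in Section 3, under Assumptions 1 and 2. With $\lceil T^\theta\rceil$ communication rounds, Algorithm 1 has expected regret $\tilde O\big((\sqrt{Nd}+d^{3/2})T^{1-\theta/2}\big)$ in each of these settings:

- Case (i), bandit feedback, $0\le\theta\le1$;
- Cases (ii) and (iii), full-information value feedback, $0\le\theta\le1$;
- Cases (ii) and (iii), bandit feedback, $0\le\theta\le2/3$.

*Proof.* The rate $T\omega(n_T)$ is $\tilde O(\sqrt T)$ in the first two settings and $\tilde O(T^{2/3})$ in the third. Apply Theorem 2. ∎

## 6 Conclusions

For radial linearizations with $\alpha<1$, the two feedback reductions behave differently. The loss from playing one's queries is unavoidable for every non-trivial query law. The loss from observing values depends on how much mass the law places near the anchor. It does not affect the exponent for the laws of Lu et al. (2025), and it is as large as their bounds suggest when the anchor carries an atom.

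We have not shown that the improved rates are attainable in polynomial time or with short messages. The optimal dependence on $d$ and on $C$ also remains open.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Fix $x,y\in\mathcal K$. Write $a,b,s$ for the three functionals at $x$, and $a',b',s'$ for their values at $y$. The *defect*

$$
\mathrm{Def}(g)=\alpha g(y)-g(\lambda x)-\beta\langle\mathbb E\nabla g(Z\lambda x),y-x\rangle
$$

is linear in $g$. We must show that $\mathrm{Def}(f)\le0$.

**The terms involving $\Gamma$.** We claim that

$$
\mathrm{Def}(\Gamma(a))\le-\bar\alpha(1-a')-\bar\alpha\mathbf 1\{a>1/2\}, \tag{7}
$$

and likewise for $b$. We have $0\le\chi'\le1$ and $t-2\tau\le\chi(t)\le t$. Since $m\chi(1)=(1-\alpha)/\alpha$ and $3/4\le\chi(1)\le1$, it follows that $m\alpha\ge1-\alpha$ and $2m\tau\le(1-\alpha)/3$. The defect equals $\alpha\Gamma(a')-\Gamma(\lambda a)-\beta A(a'-a)$ for some $A\in[0,m]$.

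If $a'\ge a$, drop the last term. Convexity gives $\alpha\Gamma(a')\le1-(1-\alpha)(1-a')$. We always have $\Gamma(\lambda a)\ge1$. For $a>1/2$,

$$
\Gamma(\lambda a)-1\ge m(\lambda/2-2\tau)\ge m\alpha/4\ge\bar\alpha.
$$

If $a'<a$, the defect is at most

$$
\alpha-1+2m\tau+m(\alpha-\beta)a'+m(\beta-\lambda)a\le-\tfrac23(1-\alpha)\le-2\bar\alpha.
$$

This proves (7) in both cases.

**The penalty and the signal.** Let $\Psi(b,s)=-\Phi(s)+\varepsilon b\psi(s)$. In the signal region, $s<\lambda\sqrt{z_0}$, so $\Phi(s)$ and $|\Phi'(s)|$ are bounded below by positive constants. Also $b|\psi'(s)|\le\vartheta\|\psi_0'\|_\infty$, because $b\le s$. For small enough $\varepsilon_0$, therefore, throughout $\mathcal K$,

$$
-\Phi\le\Psi\le-\tfrac12\Phi,\qquad \tfrac12|\Phi'|\le\partial_s\Psi\le|\Phi'|. \tag{8}
$$

Let $A_s$ and $A_b$ be the expectations of $\partial_s\Psi$ and $\partial_b\Psi$ at the point $Z\lambda x$. The function $\beta|\Phi'(t)|=\bar\alpha(\lambda-t)_+^{2/\beta-1}$ is nonincreasing and at most $\bar\alpha$. Hence $\beta A_s\le\bar\alpha$, and

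$$
\beta A_s(1-s)\ge\frac{\bar\alpha}2\big(\lambda(1-s)\big)^{2/\beta-1}(1-s)\ge\Phi(\lambda s).
$$

Together with (8), these bounds give

$$
\mathrm{Def}(\Psi)\le\Phi(\lambda s)-\beta A_s(s'-s)+\beta A_b(b-b')\le\bar\alpha(1-s')+\beta A_b(b-b'). \tag{9}
$$

Now $A_b=\varepsilon\,\mathbb E\psi(Z\lambda s)\ge\varepsilon\nu[0,\zeta]$, so $\beta A_b\ge4\Delta$. For $s>0$, condition (3) gives

$$
\beta A_bb\le\beta\varepsilon s\,\nu[0,\vartheta\zeta/s]\le4\vartheta\Delta/\nu_0. \tag{10}
$$

For $s=0$, the left side of (10) is zero.

**Adding the terms.** The constant $-\Delta$ has defect $(1-\alpha)\Delta\le\Delta$. Since $a'\le s'$, inequalities (7) and (9) yield

$$
\mathrm{Def}(f)\le\Delta+\beta A_b(b-b')-L\bar\alpha\Delta\big(1-b'+\mathbf 1\{b>1/2\}\big).
$$

If $b\le1/2$ and $b'\ge3/4$, the second term is at most $-\Delta$. Otherwise, the last parenthesis is at least $1/4$, and we use (10) and the definition of $L$. In both cases $\mathrm{Def}(f)\le0$.

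**Regularity.** We have $f\ge1-\bar\alpha/2-\Delta>0$. The derivatives of (2) in $a$, $b$ and $s$ are nonnegative by (8), so $f$ is monotone. The signal term has first derivatives $O(\varepsilon)$ and second derivatives $O(\varepsilon/\zeta)=O(1)$ in $(b,s)$. The functions $\Gamma$ and $\Phi$ are fixed and have Lipschitz derivatives. Finally, the gradients of $a,b,s$ have entries in $[0,q/\sqrt d]$ and norms at most $q$. The remaining claims follow from the chain rule. ∎

### A.2 Parameters and oracles

Let $n=n_T$, and take $T$ large enough that $n^{-1/4}\le\min\{z_0,\varepsilon_0\}$. Set $\delta=n^{-1/4}$ for values and $\delta=z_0$ for gradients. Choose $\zeta$ to maximize the upper semicontinuous function $\nu[0,z]/z$ on $[\delta,z_0]$, and call the maximum $V$.

Since $V\ge\nu_0/z_0$, we have $\nu[0,z]\le zV/\nu_0$ for every $z\ge\delta$. In particular, (3) holds. For a constant $c_2\in(0,1]$ to be fixed later, take

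$$
\varepsilon=\frac{c_2}{\zeta\sqrt n},\qquad\text{so that}\qquad\Delta=\frac{\beta c_2V}{4\sqrt n}.
$$

Then $\varepsilon\le n^{-1/4}\le\zeta$, and Lemma 1 applies. For values, (6) gives

$$
V\le\mathbb E[1/\max\{Z,\delta\}]\le(V/\nu_0)\big(1+\ln(1/\delta)\big).
$$

For gradients, $V=\nu_0/z_0$. In both cases,

$$
\Omega\big(c_2\,\omega(n)/\ln T\big)\le\Delta\le\omega(n)/z_0, \tag{11}
$$

and the logarithm is absent for gradients.

Let $f^{(1)}$ be $f$ with $\Gamma(a)$ replaced by $1$. It does not depend on $\xi$. Let $f^{(2)}=1+L\Delta-\Phi(s)-\Delta$, which depends on neither string. Choose a constant $c_1\in(0,1]$ such that $c_1f\in\mathcal F$ and, for each $g\in\{f,f^{(1)},f^{(2)}\}$,

$$
|c_1g|\le1/2,\qquad \sqrt d\,\|c_1\nabla g\|_\infty\le1/2.
$$

All rewards equal $c_1f$. The value oracle for $g$ returns a random sign with mean $c_1g(x)$. The gradient oracle returns $d^{-1/2}$ times a vector of independent signs with mean $\sqrt d\,c_1\nabla g(x)$. Both satisfy Assumption 2.

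### A.3 Probability of finding the hidden strings

Draw $\xi$ and $\xi'$ independently and uniformly. Regard the network as one algorithm that sees all responses. It selects at most $2NT$ points, counting both actions and queries.

For fixed $x\in\mathcal K$, the quantity $a(x)$ is an average of $k$ independent $[0,1]$-valued variables with means at most $1/q\le\tau/2$. Hoeffding's inequality gives $\mathbb P(a(x)>\tau)\le e^{-k\tau^2/2}$. If the selected points are independent of $\xi$, the probability that one of them has $a>\tau$ is therefore at most

$$
2NTe^{-k\tau^2/2}\le e^{-k\tau^2/4}\le T^{-2}. \tag{12}
$$

The same statement holds for $b$ and $\xi'$.

The functions $f$ and $f^{(1)}$ have equal values and gradients wherever $a\le\tau$. By (12), the runs on these two oracles can be coupled to have the same actions and rewards with probability at least $1-T^{-2}$. We may thus analyze the run on $f^{(1)}$, keeping the benchmark $\alpha f(x^*)$, at a cost of $O(1/T)$ in expected regret. From now on, $\mathbb P$ and $\mathbb E$ refer to this run.

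Let $E$ be the event that some selected point has $b>\tau$. Let $Q$ be the number of queries in the signal region. Stop the interaction as soon as $E$ occurs, before any further response. We compare the joint law of $\xi'$ and the stopped transcript under $f^{(1)}$ with its law under $f^{(2)}$.

At every answered query, the two functions differ in value and gradient only through $\varepsilon b\psi(s)$. Two random signs with means $m_1,m_2\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(m_1-m_2)^2$. A query outside the signal region therefore contributes no divergence. A query inside contributes $O(\varepsilon^2\zeta^2)$ for values. For gradients it contributes $O(k\varepsilon^2)$, and in that case $\zeta=z_0$ is constant.

By the chain rule, the total divergence is $\mathrm{KL}=O(kc_2^2\,\mathbb EQ/n)$. Under $f^{(2)}$, the event $E$ has probability at most $e^{-k\tau^2/4}$ by (12). Data processing gives $\mathrm{KL}\ge\mathbb P(E)\,k\tau^2/4-\ln2$. Hence, for a constant $c_3$ independent of $c_2$,

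$$
\mathbb P(E)\le c_3c_2^2\,\frac{\mathbb EQ}n+o(1)\qquad(T\to\infty). \tag{13}
$$

### A.4 Final regret bound

We have $\alpha f(x^*)=1+L\Delta-\alpha\Delta$. By (8), there is a constant $c_0>0$ such that every $x\in\mathcal K$ satisfies

$$
\alpha f(x^*)-f^{(1)}(x)\ge(1-\alpha)\Delta-\frac{L\Delta}\alpha\mathbf 1\{b>\tau\}+c_0\mathbf 1\{s<\lambda\vartheta\zeta\}.
$$

Sum over rounds and average over agents. Up to the factor $c_1$ and the error $O(1/T)$, the average expected regret is at least

$$
(1-\alpha)\Delta T-\frac L\alpha\Delta T\,\mathbb P(E)+\frac{c_0}N\,\mathbb EQ', \tag{14}
$$

where $Q'$ counts the *actions* in the signal region.

Under full information, $n=T$ and $Q\le Nn$. For small $c_2$ and large $T$, inequality (13) shows that the middle term of (14) has magnitude at most $(1-\alpha)\Delta T/2$.

Under semi-bandit or bandit feedback, $Q'=Q$. Also $\Delta T\le n/z_0$, by (11) and the definition of $n_T$. The magnitude of the middle term is then at most

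$$
\frac{Lc_3c_2^2}{\alpha z_0}\,\mathbb EQ+o(\Delta T).
$$

For small $c_2$, the last term of (14) absorbs the first summand.

In all cases, (14) is at least $(1-\alpha)\Delta T/2$. Some pair $(\xi,\xi')$ and some agent have at least the average regret. Inequality (11) now proves the theorem for non-trivial $\nu$.

### A.5 Trivial queries

It suffices to treat full information. Take $f=\Gamma(a)+\varepsilon b$ with $\varepsilon=c_2/\sqrt T$. This monotone function satisfies (1), by (7) and because $b$ is linear and nonnegative.

Repeat Appendix A.3 with $f^{(1)}=1+\varepsilon b$ and $f^{(2)}=1$, using the oracles of Appendix A.2. Every query contributes divergence $O(k\varepsilon^2)$, so $\mathbb P(E)\le O(c_2^2)+o(1)$. Moreover,

$$
\alpha f(x^*)-f^{(1)}(x)=\varepsilon(\alpha-b)\ge\varepsilon\alpha/2-\varepsilon\mathbf 1\{b>\tau\}.
$$

For small $c_2$, the average regret is $\Omega(\varepsilon T)=\Omega(\sqrt T)$. ∎

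## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 2

Rescale $p$ so that the given set has mass one, and start with $A$ equal to that set. While some $u\in A$ has $\|z_u\|^2>D$, delete it and recompute $\mu$ and $\Sigma$. A singleton is a cell, so the process ends with a cell.

Let $G(A)=\varepsilon^2I+p(A)\Sigma$, and note that $G(A)\preceq M$. A second-moment matrix is smallest when centered at the mean. Thus deleting $u$ gives

$$
G(A\setminus\{u\})\preceq G(A)-p(u)(u-\mu)(u-\mu)^\top.
$$

Since $(u-\mu)^\top G(A)^{-1}(u-\mu)>D$, the matrix determinant lemma yields

$$
\det G(A\setminus\{u\})\le e^{-p(u)D}\det G(A).
$$

The determinant always lies in $[\varepsilon^{2d},2^d]$. The deleted mass is therefore at most $d(2\ell+\ln2)/D\le1/2$. ∎

### B.2 Proof of Lemma 3

**Removing the truncation.** Let $S^\circ(u)$ be $S(u)$ without the factor $I_u$. The variable $\sigma\langle v,z_u\rangle$ is a centered Gaussian with variance at most $1/(2\ell)$. Writing $w^\pm$ for positive and negative parts, Gaussian tail bounds give

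$$
\mathbb P(w_u<0)\le\varepsilon,\qquad \mathbb Ew_u^-\le\varepsilon,\qquad \mathbb P(|w_u-1|>1)\le2\varepsilon. \tag{15}
$$

Also $\mathbb P(\|v\|^2>D)\le2^{d/2}e^{-D/4}\le\varepsilon$, so $\mathbb P(I_u=0)\le3\varepsilon$. Gaussian moments give $\|w_u\|_{L^4}\le2$ and $\|\pi_u\|_{L^2}=O(\ell D)$. By Cauchy–Schwarz,

$$
|S(u)-S^\circ(u)|=O(W\ell D\sqrt\varepsilon)=O(1/T).
$$

It suffices to prove the claims for $S^\circ$.

**Integration by parts.** The function $\bar F=F\circ\Pi$ is bounded and $1$-Lipschitz. Since $X$ has a density, $\nabla\bar F(X)$ exists almost surely. It equals $\nabla F(X)$ almost surely on $\{X\in\mathcal K\}$.

For the polynomial vector field $P(v)=w_u(z_u/\sigma-v)$, direct calculation gives

$$
\langle v,P\rangle-\operatorname{div}P=\pi_u,\qquad \sigma M^{1/2}P=w_u(u-X).
$$

Gaussian integration by parts therefore yields $\mathbb E[\pi_u\bar F(X)]=\mathbb E[w_u\langle\nabla\bar F(X),u-X\rangle]$. Hence

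$$
S^\circ(u)=\mathbb E[w_uH_u],\qquad H_u=\phi(Y)+\langle\nabla\bar F(X),u-X\rangle. \tag{16}
$$

We have $|H_u|\le3+2\sigma\|v\|$ and $\sigma^2d\le1$. Thus $\|H_u\|_{L^4}=O(1)$ and $|S^\circ(u)|=O(1)$.

**Proof of (5).** For every $v$,

$$
\sum_up_A(u)w_u=1,\qquad \sum_up_A(u)w_uu=\mu+\sigma\Sigma M^{-1/2}v=X-\sigma\varepsilon^2M^{-1/2}v. \tag{17}
$$

The last vector has norm at most $\sigma\varepsilon\|v\|$, whose mean is at most $\varepsilon$. Averaging (16) over $u$ gives $\sum_up_A(u)S^\circ(u)\le\mathbb E\phi(Y)+\varepsilon$.

**Proof of (4).** Let $\bar w=\sum_up_A(u)w_u^-$ and

$$
X'=\frac{\sum_up_A(u)w_u^+u}{1+\bar w}\in\operatorname{conv}\mathcal U.
$$

By (17), $\|X-X'\|\le2\bar w+\sigma\varepsilon\|v\|$. By (15), this has mean at most $3\varepsilon$. Markov's inequality gives $\mathbb P(X\notin\mathcal K)\le3\varepsilon T/r=3/T^2$.

Let $\underline S\in[-2,3]$ be the minimum in (4). Outside an event of probability at most $4/T^2$, we have both $w_u\ge0$ and $H_u\ge\underline S$. Since $\mathbb Ew_u=1$, Hölder's inequality gives

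$$
S^\circ(u)-\underline S=\mathbb E[w_u(H_u-\underline S)]\ge-\|w_u\|_{L^4}\|H_u-\underline S\|_{L^4}\cdot\frac2T=-O(1/T).\qquad\blacksquare
$$

### B.3 Exponential weights in blocks

**Lemma 4.** Let $p_t$ be the distribution from Step 1 that is in force in round $t$. Suppose that, given the history before a block, the vectors $\hat S_t$ in that block are independent with means $S_t$. Suppose also that, under the same conditioning, there are numbers $V(u)$ with

$$
|S_t(u)|\le G,\qquad \eta|\hat S_t(u)|\le1,\qquad \mathbb E\hat S_t(u)^2\le V(u)\le1/\eta,\qquad \langle p_t,V\rangle\le\bar V,
$$

where $G\ge1$ and $\eta BG\le1/2$. Then, for every $u\in\mathcal U$,

$$
\mathbb E\sum_t\big(S_t(u)-\langle p_t,S_t\rangle\big)\le\frac{2\ln|\mathcal U|}\eta+2\eta T(G^2B+\bar V).
$$

*Proof.* We use $e^y\le1+y+y^2$ for $|y|\le1$. In a block of length $B'\le B$ with distribution $p$, independence gives

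$$
\mathbb E\exp\Big(\eta\sum_t\hat S_t(u)\Big)\le e^{y(u)},\qquad y(u)=\eta\sum_tS_t(u)+\eta^2B'V(u).
$$

Each summand of $y(u)$ has magnitude at most $1/2$. Hence $|y(u)|\le1$ and $y(u)^2\le2\eta^2B'^2G^2+\eta^2B'V(u)$. By Jensen's inequality,

$$
\mathbb E\ln\sum_up(u)e^{\eta\sum_t\hat S_t(u)}\le\eta\sum_t\langle p,S_t\rangle+2\eta^2B'(G^2B+\bar V).
$$

Over the blocks of one parity, the logarithms on the left telescope. Their sum is at least $\eta\sum_t\hat S_t(u)-\ln|\mathcal U|$, where $t$ runs over those blocks. Take expectations and add the two parities. ∎

### B.4 Final regret bound for value feedback

Put $\mathcal E=d\ell/\eta=\eta T(B+\ell\Lambda^2/\rho)$. Since $B\le2NT/C$, $\Lambda=96Wd\ell^2$ and $W/\sqrt n=\omega(n)$,

$$
\mathcal E=O\Big(T\sqrt{Nd\ell/C}+d^{3/2}\ell^3\,T\omega(n)\Big).
$$

Let $G\ge1$ be the absolute bound on $|S|$ in Lemma 3. Regret never exceeds $T$, so we may assume $\mathcal E\le T/(4G)$. It follows that $\eta BG\le1/4$, that $p_0<1$, and that $W\ell D\le\Lambda\le\sqrt T$.

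**The scores.** For round $t$, set

$$
\phi(x)=\bar f_t(\lambda x),\qquad F(x)=\frac\beta\lambda\,\mathbb E\Big[\frac{\bar f_t(Z'\lambda x)}{Z'}\Big]=\frac\beta\lambda W\,\mathbb E\bar f_t(\tilde Z\lambda x).
$$

Then $0\le F\le W$ and $\nabla F(x)=\beta\,\mathbb E\nabla\bar f_t(Z'\lambda x)$, so Lemma 3 applies. On each cell, the conditional mean $S_t$ of $\hat S_t$ is the score in that lemma. On $A_0$, it equals $1$.

With $\delta=n^{-1/4}$, we have $\mathbb E(Z'-Z)\le\delta\,\nu[0,\delta]\le\delta^2W=\omega(n)$. The class $\mathcal F$ is convex, so $\bar f_t\in\mathcal F$. Smoothness and (1) now give, for all $x,u\in\mathcal K$,

$$
\phi(x)+\langle\nabla F(x),u-x\rangle\ge\alpha\bar f_t(u)-2\omega(n).
$$

Let $Y_t^i$ be the sample of agent $i$. Using Lemma 3, $P_0\le p_0$ and $P_j\le\bar P_j$, we obtain, for every $u\in\mathcal U$,

$$
S_t(u)\ge\alpha\bar f_t(u)-2\omega(n)-O(1/T),\qquad \mathbb E\langle p_t,S_t\rangle\le\mathbb E\bar f_t(\lambda Y_t^i)+p_0+O(1/T). \tag{18}
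$$

**The estimates.** Each extracted cell takes at least half of the unassigned mass. Hence $P_j\ge p_0/2$ for $j\ge1$, and $J\le\lceil\log_2T\rceil\le\ell$.

For $u\in A_j$ with $j\ge1$, an agent's estimate is nonzero with probability at most $\rho\bar P_j$. Its magnitude is at most $\Lambda/(\rho\bar P_j)$. By Jensen's inequality, the average over agents satisfies

$$
\mathbb E\hat S_t(u)^2\le V(u):=\frac{\Lambda^2}{\rho P_j}\le\frac1\eta,\qquad \eta|\hat S_t(u)|\le1.
$$

On $A_0$, take $V=1$. Within a block, the rounds are conditionally independent by Assumption 2. Lemma 4 therefore applies with $\bar V=1+\ell\Lambda^2/\rho$, and its bound is $O(\mathcal E)$.

**Conclusion.** Choose $u\in\mathcal U$ within $3/T$ of the best fixed point, and sum (18) over $t$. Since $p_0T=O(\mathcal E+1)$, the actions $\lambda Y_t^i$ have expected regret $O(\mathcal E+T\omega(n)+1)$.

When exploration is free, these are the actions played. Otherwise, the agent departs from them in $\rho T=n=T\omega(n)$ rounds in expectation, and loses at most $1$ each time. The number of communication rounds is $\lfloor T/\lceil T/C\rceil\rfloor\le C$. This proves the theorem for value feedback.

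### B.5 Gradient feedback

Keep Steps 1 and 4, with $\eta=\sqrt{d\ell/(T(B+4/\rho))}$. Let $\mu_t$ be the mean of $p_t$. With probability $\rho$, an agent queries $Z\lambda\mu_t$ with $Z\sim\nu$, receives $o$, and sets $\hat S_{t,i}(u)=\beta\langle o,u-\mu_t\rangle/\rho$. Otherwise its estimate is zero. It plays $\lambda\mu_t$, except that a probing agent with semi-bandit feedback plays its query point.

Then $\langle p_t,S_t\rangle=0$, and (1) gives $S_t(u)\ge\alpha\bar f_t(u)-\bar f_t(\lambda\mu_t)$. We may assume $\eta(B+4/\rho)\le1/4$, since otherwise the claimed bound is $\Omega(T)$. Lemma 4 applies with $G=2$ and $V=4/\rho$. It bounds the regret of the actions $\lambda\mu_t$ by

$$
O\Big(T\sqrt{Nd\ell/C}+\sqrt{d\ell}\;T/\sqrt n\Big).
$$

When exploration is not free, probing adds at most $n=T\omega(n)$. This completes the proof. ∎
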